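# The Cost of Dependent Arrivals in Online Pricing for Multi-User Multi-Item Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Erginbas, Courtade, Ramchandran and Phade showed that pricing $M$ items for $N$ users with random valuations has worst-case regret $\widetilde\Theta(\sqrt{NMLT})$ over $T$ rounds at load $L$. Their hard markets move demand and supply in lockstep. How far can the bound be improved when arrivals are less coordinated?

We study markets whose states are i.i.d. across rounds, whose revenue curves have quadratic peaks, and whose best offers beat all others by an inverse-polynomial gap. The horizon is at least a sufficiently large polynomial in $N$ and $M$. If demand and supply arrive in independent batches of at most $b$ units, with $b\le L\le\min\{N,M\}$, we prove that the minimax regret is $\widetilde\Theta(\sqrt{NMT}\,(bL)^{1/4})$. Thus the known bound improves by a factor $(L/b)^{1/4}$ and no more, up to logarithms. In contrast, we construct markets with $N=M=L$ and $k$-wise independent demands, for $k\le L/4-1$, that force regret $\Omega(\sqrt{NMLT/k})$. Both results follow from a characterization of the leading regret term that applies to every arrival law.

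## 1 Introduction

A provider who sells many items to many users must learn a separate price for each user–item pair that it uses. When the same users and items are present every day, few pairs matter in the long run. When the market changes, the best allocation changes with it, and more prices must be learned.

Erginbas et al. (2023) formalized this problem and identified the load $L$, the number of simultaneous allocations, as the parameter governing its difficulty. Their lower bound for random valuations uses a rotating schedule that forces all $NM$ pairs to be used about equally often. Their experiments instead draw each demand and endowment independently. We ask which features of the arrivals make the worst-case bound unavoidable.

Two effects compete. Independent arrivals keep aggregate demand and supply nearly constant. But a single extra user can set off a chain of reassignments that changes every pair in the best allocation. We determine how widely such chains can spread sales over different pairs, and convert the answer into upper and lower bounds on regret.

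### 1.1 Our contributions

Our regret bounds assume i.i.d. market states, quadratic revenue peaks and unique best offers. The rates below apply for sufficiently long horizons, which the theorems quantify.

- We identify the leading regret term as $\sqrt T\sum_e\sqrt{q_e}$, where $q_e$ is the probability that pair $e$ belongs to the best offer. The lower bound matches within a constant for every arrival law and every matrix of best revenues in $[1/8,1/4]$.
- We bound this sum in terms of the concentration of the arrivals. For independent batches of size $b\le L\le\min\{N,M\}$, we obtain the tight rate $\widetilde\Theta(\sqrt{NMT}(bL)^{1/4})$. The method also covers arbitrarily dependent fluctuations of bounded size around a fixed market.
- We construct markets with $N=M=L$ showing that $k$-wise independence, for any constant $k$, does not improve the order $\sqrt{NMLT}$.

## 2 Related work

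**Posted pricing.** The closest result is that of Erginbas et al. (2023), which extends Kleinberg and Leighton (2003) to many users and items. Xu et al. (2025) prove dimension-dependent $\sqrt T$ lower bounds in a different model of pricing and allocation. Our lower bound for one pair uses the uninformative-price argument of Broder and Rusmevichientong (2012). Offers are selected by the usual combinatorial upper-confidence rule (Kveton et al., 2015).

**Optimal solutions on changing graphs.** Goemans and Vondrák (2006) study how many edges cover the minimum spanning tree of a random subgraph. Coppersmith and Elkin (2006) bound unions of shortest paths. Stochastic matching sparsifiers preserve a $1-\varepsilon$ fraction of the optimal *value* (Derakhshan et al., 2026). A fixed $\varepsilon$ permits linear regret, so we control the edges of the exact optimum.

**Stability and expansion.** Behnezhad (2026) and Ahmadian et al. (2026) use vertex weights to obtain stable matchings with prescribed vertex marginals. Our Lemma 9 is a related construction that also retains optimality for the edge weights. Chen et al. (2015) use expanders to accommodate random demand. We also use standard expander decomposition (Kannan et al., 2004) and the fingerprint method of Kleitman and Winston (1982).

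## 3 Problem setting

**Notation:** For a vector $x$ and a set $U$, write $x(U)=\sum_{v\in U}x_v$. Constants $c,C>0$ may change between occurrences and depend at most on $\lambda$ below. Tildes hide powers of $\log(NMT)$. We assume $N,M\ge2$.

A *state* $s$ specifies a demand $s_u\in\mathbb Z_{\ge0}$ for each user and an endowment $s_i\in\{0,1\}$ for each item. States $s^1,\dots,s^T$ are drawn independently from a law $\mathcal D$ with finite support.

After seeing $s^t$, the provider chooses an *offer* $X^t$: a set of user–item pairs that meets each user or item $v$ at most $s_v^t$ times. It posts a price in $[0,1]$ for each pair $e\in X^t$. The sale occurs if the valuation $v_e^t\in[0,1]$ is at least the price, and the provider observes only which sales occur. Valuations are independent across pairs and rounds, identically distributed across rounds, and independent of the states.

Let $\psi_e(p)=p\Pr(v_e^t\ge p)$, and let $w_e=\max_p\psi_e(p)$ be the best revenue of pair $e$.

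**Assumption 1.** *For a known $\lambda\ge1$, every pair has a price $p_e^*\in[0,1]$ with*
$$\lambda^{-1}(p-p_e^*)^2\le w_e-\psi_e(p)\le\lambda(p-p_e^*)^2\qquad\text{for all }p\in[0,1].$$

This is the quadratic growth in Lemma 10 of Erginbas et al. (2023), with its constants fixed and known.

**Assumption 2.** *In each state in the support of $\mathcal D$, a unique offer $X^*(s)$ maximizes $w(X)$.*

Write $\operatorname{gap}(s)=w(X^*(s))-\max_{X\ne X^*(s)}w(X)$, taken to be infinite if there is only one offer. The market has *gap at least $\gamma$* if $\operatorname{gap}(s)\ge\gamma$ throughout the support.

**Definition 1.** *The regret $\mathcal R(T)$ is $T\,\mathbb E\,w(X^*(s))$ minus the policy's expected revenue.*

**Definition 2.** *The law has load at most $L$ if $\min\{\mathbb E\sum_us_u,\ \mathbb E\sum_is_i\}\le L$.*

Our hard markets have at most $L$ items in every round. They therefore also have load at most $L$ in the worst-round sense of Erginbas et al.

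**Definition 3.** *With $q_e=\Pr(e\in X^*(s))$, the dispersion of the market is $\Phi=\sum_e\sqrt{q_e}$.*

Under either notion of load, $\sum_eq_e\le L$. Cauchy–Schwarz then gives $\Phi\le\sqrt{NML}$.

### 3.1 Summary of results

We consider three restrictions on dependence within a round.

1. **Independent batches of size $b$:** The state is a finite sum $\sum_j\zeta_j$ of independent nonnegative integer vectors with $\|\zeta_j\|_1\le b$. Each batch is assigned in advance to the user side or the item side. The experiments of Erginbas et al. have $b=2$.
2. **$\kappa$-concentrated arrivals:** Every function $f$ that is $1$-Lipschitz in $\ell_1$ satisfies $\Pr(|f(s)-\mathbb Ef(s)|>j\kappa)\le2^{-j}$ for all integers $j\ge1$. This includes every law whose support has $\ell_1$-diameter at most $\kappa$.
3. **$k$-wise independent arrivals:** Any $k$ coordinates of $s$ are independent.

Table 1: Leading regret terms under Assumptions 1 and 2, for $2\le L\le\min\{N,M\}$. Section 4 gives the gap and horizon conditions.

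| Arrivals | Upper bound | Lower bound |
|---|---|---|
| Independent batches, $1\le b\le L$ | $\widetilde O(\sqrt{NMT}(bL)^{1/4})$ | $\Omega(\sqrt{NMT}(bL)^{1/4})$ |
| $\kappa$-concentrated, $8\le\kappa\le L$ | $\widetilde O(\sqrt{NM\kappa T})$ | $\Omega(\sqrt{NM\kappa T})$ |
| $k$-wise independent, $N=M=L\ge4(k+1)$ | $O(\sqrt{NMLT})$ | $\Omega(\sqrt{NMLT/k})$ |

## 4 Methodology

We first reduce regret to dispersion, and then determine how large the dispersion can be.

### 4.1 Regret under a given arrival law

Erginbas et al. use one price grid for all pairs. We let each pair refine its price according to how often it is offered. Each pair runs its own copy of Algorithm 1, with $K=\lceil8\lambda\rceil$ and a sufficiently large integer $A=A(\lambda)$.

> **Algorithm 1: Price search for one pair**
>
> For $J=0,1,2,\dots$, run the following block for exactly $16^J$ offers, cutting it short if necessary.
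> 1. Set $I_0=[0,1]$.
> 2. For $j=0,\dots,J-1$, post each of $K+1$ equally spaced prices spanning $I_j$ for $A\,16^j2^{J-j}$ offers. Let $\hat p$ have the highest average revenue, and set $I_{j+1}=I_j\cap[\hat p-2^{-j-2},\hat p+2^{-j-2}]$.
> 3. Post a fixed price in $I_J$ for the rest of the block.

> **Algorithm 2: Offerings with separate price searches**
>
> Let $\Lambda=C\log^2(NMT)$ for a sufficiently large $C$. If pair $e$ has been offered $n_e\ge1$ times with average revenue $\bar r_e$, give it index $\bar r_e+\Lambda/\sqrt{n_e}$. Otherwise give it index $1$. In each round, choose an offer of maximum total index and price its pairs by Algorithm 1.

The policy needs no knowledge of the arrival law or the gap.

**Theorem 1 (Upper bound from dispersion).** *Under Assumptions 1 and 2, for every $\gamma\in(0,1]$, Algorithm 2 satisfies*
$$\mathcal R(T)\le C\Phi\sqrt T+\frac{C(NM\Lambda)^2}{\gamma}+CNM\Lambda\sqrt{T\Pr(\operatorname{gap}(s)<\gamma)}.$$

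*Proof.* See Appendix A.2. □

**Remark.** A uniform gap is unnecessary if the $w_e$ are drawn independently with densities at most $\varphi$. If $\operatorname{gap}(s)<\gamma$, some $w_e$ is within $\gamma$ of the threshold, determined by the other weights, at which $e$ enters the best offer. This has probability at most $2\varphi NM\gamma$, as in the isolation argument of Mulmuley et al. (1987). Taking $\gamma=T^{-1/3}$ makes the last two terms $\widetilde O((NM)^2\sqrt\varphi\,T^{1/3})$ in expectation.

**Theorem 2 (Lower bound from dispersion).** *Suppose $\mathcal D$ and $w\in[1/8,1/4]^{N\times M}$ have gap at least $\gamma\in(0,1]$, and $\Phi\sqrt T\ge128(NM)^2/\gamma$. For every randomized policy, even one that knows $\mathcal D$ and $w$, there are valuation distributions with best revenues $w$, satisfying Assumption 1 with $\lambda=5$, for which $\mathcal R(T)\ge c\,\Phi\sqrt T$.*

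*Proof.* See Appendix A.3. □

### 4.2 Regret under concentrated arrivals

**Theorem 3 (Upper bound for concentrated arrivals).** *Suppose Assumption 2 holds and the load is at most $L$. Suppose also that either*

- *the arrivals are $\kappa$-concentrated, with $\kappa\ge1$; or*
- *they come in independent batches of size $b$, with $1\le b\le L$, and $\kappa=\sqrt{bL}$.*

*Then, for an absolute constant $C$,*
$$\Phi\le C\log^3(2NM)\left(\sqrt{NM\kappa}+\sqrt{ML}\right).$$

*Proof.* See Appendix B.2. □

This bound does not depend on the weights or their gaps. Its second term can be dropped when $L\le N$.

The proof is an exchange argument. If too many pairs are used often, some of them form an expander. We add a fictitious pool through which its users and items can trade, and price the pool so that it attracts only a small share of their trade. Concentration implies that the pool's trades can almost always be carried out on real edges of the expander. Comparing values then shows that the real market has two best offers in some state, contrary to Assumption 2.

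The matching example has users and items ranked by quality. Fluctuations among the top users shift the allocation of everyone below them.

**Theorem 4 (Lower bound for independent batches).** *For integers $2\le L\le\min\{N,M\}$ and $1\le b\le L$, there is a market with demands in $\{0,1\}$, independent batches of size $b$, load at most $L$, weights in $[1/8,1/4]$ and gap at least $1/(8NM)$, such that*
$$\Phi\ge\tfrac19\sqrt{NM}\,(bL)^{1/4}.$$
*Every state of this market satisfies $\|s\|_1\le2L$.*

*Proof.* See Appendix C.1. □

Taking both $b$ and $L$ equal to $\lfloor\kappa/4\rfloor$ gives a support of diameter at most $\kappa$. With Theorem 2, this proves the second lower bound in Table 1.

**Corollary 5.** *Take the parameters of Theorem 4, $\lambda=5$, $0<\gamma\le1/(8NM)$ and $T\ge C(NM)^4/\gamma^2$. Over markets satisfying Assumption 1 with independent batches of size $b$, load at most $L$ and gap at least $\gamma$, the minimax regret is*
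$$\widetilde\Theta\big(\sqrt{NMT}\,(bL)^{1/4}\big).$$

*Proof.* In Theorem 1, the third term vanishes and the second is $\widetilde O(\sqrt T)$. Theorem 3 bounds the first. Theorems 2 and 4 give the lower bound. □

### 4.3 Regret under limited independence

With pairwise independent demands, the total demand of every set of users has the same variance as under full independence. This is not enough for the improved rate. An optimal allocation can respond to the *parity* of the number of active users in a group, and many parities can move together.

**Theorem 6 (Lower bound for limited independence).** *Let $N=M=L=n$ and $1\le k\le n/4-1$. There is a market with all items always available, $k$-wise independent demands in $\{0,1\}$, weights in $[1/8,1/4]$ and gap at least $1/(16n^5)$, such that $\Phi\ge\frac18\sqrt{NML/k}$. For $T\ge Cn^{18}$, every policy has regret $\Omega(\sqrt{NMLT/k})$ for some valuation distributions on this market satisfying Assumption 1 with $\lambda=5$.*

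*Proof.* See Appendix C.2. □

## 5 Conclusion

With quadratic revenue peaks and unique best offers, the long-run cost of pricing is governed by how widely optimal sales are spread over pairs. For $L\le\min\{N,M\}$, independent batches of size $b$ replace the load $L$ in the known bound by $\sqrt{bL}$, and this is tight up to logarithms. Independence of any fixed order gives no such gain in general.

The improvement concerns long horizons and is not uniform over near-ties. We leave open the exact logarithmic factor in Theorem 3 and the tight rate under $k$-wise independence when $k$ grows.

## A Proofs for Regret under a Given Arrival Law

Regret splits into nonnegative allocation and pricing losses:
$$\mathcal R(T)=\mathbb E\sum_t\big[w(X^*(s^t))-w(X^t)\big]+\mathbb E\sum_t\sum_{e\in X^t}\big[w_e-\psi_e(p_e^t)\big].\tag{1}$$
Let $n_e$ count the rounds with $e\in X^t$, let $n_e^*$ count those with $e\in X^*(s^t)$, and let $B$ count those with $X^t\ne X^*(s^t)$. Then $n_e^*\sim\operatorname{Bin}(T,q_e)$ and $|n_e-n_e^*|\le B$.

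### A.1 Preliminary Lemma

Give each pair an infinite sequence of independent valuations, consumed when it is offered. Let $S_e(n)$ be the pricing loss of Algorithm 1 on the first $n$ of them, and let $\bar r_e(n)$ be its average revenue. These processes are independent of the states.

**Lemma 7.** *For every $n$, $\mathbb ES_e(n)\le C\sqrt n$. With probability at least $1-(NMT)^{-3}$, all $1\le n\le T$ satisfy $S_e(n)\le\Lambda\sqrt n$ and $|\bar r_e(n)-w_e|\le\Lambda/\sqrt n$.*

*Proof.* Consider block $J$, continued past its cutoff for the analysis. Suppose $p_e^*\in I_j$. Since $|I_j|\le2^{-j}$, some grid price has loss at most $4^{-j}/(64\lambda)$. If all empirical revenues are accurate within this same amount, then $\hat p$ has loss below $4^{-j}/(16\lambda)$, so $p_e^*\in I_{j+1}$. For large enough $A$, Hoeffding's inequality bounds the failure probability by $\exp(-2^{J-j})$.

Let $F$ be the first $j$ with $p_e^*\notin I_{j+1}$, or $J$ if there is none. Put $Z_J=2^{J-F}$. Then $\Pr(Z_J>z)\le2\exp(-z)$ for $z\ge1$.

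Each stage $j<F$ loses at most $C2^{J+j}$. From stage $F$ onward, all prices lie in $I_F$, which contains $p_e^*$. Thus the block loses at most
$$C4^J+\lambda16^J4^{-F}\le C4^JZ_J^2.$$
The first $n$ offers involve only blocks with $16^J\le16n$. Summing proves the expectation bound. A union bound over blocks gives $S_e(n)\le\Lambda\sqrt n/2$ for all $n\le T$, except with probability $(NMT)^{-3}/2$.

Finally, $n\bar r_e(n)-nw_e+S_e(n)$ is a martingale with increments bounded by one. Azuma's inequality and a union bound over $n$ complete the proof. □

### A.2 Proof of Theorem 1

Let $\mathcal G$ be the event that Lemma 7's bounds hold for all pairs. Its complement contributes at most $1$ to (1).

On $\mathcal G$, the index of a pair offered $n$ times exceeds $w_e$ by an amount in $[0,\,2\Lambda/\sqrt{\max\{n,1\}}]$. A round's allocation loss is at most the sum of these excesses over its chosen pairs. Summing separately for each pair, any set of $m$ rounds has allocation loss at most
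$$6NM\Lambda\sqrt m.\tag{2}$$
In particular, at most $(6NM\Lambda/\gamma)^2$ rounds have allocation loss at least $\gamma$. Every other round counted by $B$ has gap below $\gamma$. Therefore
$$\mathbb E[\sqrt B\,\mathbf 1_{\mathcal G}]\le6NM\Lambda/\gamma+\sqrt{T\Pr(\operatorname{gap}(s)<\gamma)}.\tag{3}$$

Since $S_e$ is nondecreasing and $n_e\le\max\{2n_e^*,2B\}$, on $\mathcal G$ we have
$$S_e(n_e)\le S_e(2n_e^*)+\Lambda\sqrt{2B}.$$
Independence and Jensen's inequality give $\mathbb ES_e(2n_e^*)\le C\sqrt{Tq_e}$. Sum over pairs, use (2) with $m=B$, and apply (3). □

### A.3 Proof of Theorem 2

For $\theta_e\in[2/3,3/4]$, define a valuation distribution by
$$Q_{\theta_e}(p)=\Pr(v_e\ge p)=\frac{w_e}{\theta_e}\Big(2-\frac p{\theta_e}\Big),\qquad0<p\le1.$$
This function decreases and takes values in $[1/12,3/4]$, so it defines a distribution with atoms at $0$ and $1$. Its revenue curve is
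$$\psi_e(p)=w_e-\frac{w_e}{\theta_e^2}(p-\theta_e)^2,$$
which satisfies Assumption 1 with $\lambda=5$.

Let $E_0=\{e:\sqrt{q_e}\ge\Phi/(2NM)\}$, so that $\sum_{E_0}\sqrt{q_e}\ge\Phi/2$. For $e\in E_0$, put $m_e=Tq_e$ and $\delta_e=m_e^{-1/4}/12$. Our hypothesis gives
$$m_e\ge32\Phi\sqrt T/\gamma\ge4096.$$
Consider the instances with $\theta_e\in\{2/3,\,2/3+\delta_e\}$ on $E_0$ and $\theta_e=2/3$ elsewhere.

We may assume that the policy has regret at most $\Phi\sqrt T$ on all of them, since otherwise we are done. Then $\mathbb EB\le m_e/32$ for each $e\in E_0$. Markov's inequality for $B$ and Chebyshev's inequality for $n_e^*$ give
$$\mathbb En_e\le2m_e,\qquad\Pr(n_e<m_e/2)\le\tfrac18+\tfrac{16}{m_e}\le\tfrac14.\tag{4}$$

Fix $e\in E_0$ and all the other parameters. Let $P_0,P_1$ be the laws of the history for the low and high values of $\theta_e$. Write $\delta=\delta_e$ and $Y_e=\sum_{t:e\in X^t}(p_e^t-\theta_e)^2$. We claim that
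$$\mathbb E_0Y_e+\mathbb E_1Y_e\ge m_e\delta^2/64.\tag{5}$$

Suppose $\mathbb E_0Y_e<m_e\delta^2/64$. We have $|\partial_\theta Q_\theta(p)|\le2|p-\theta|$. Also, the Bernoulli divergence between parameters in $[1/12,3/4]$ is at most $14$ times their squared difference. A price of zero gives no information. The chain rule and (4) yield
$$\operatorname{KL}(P_0\|P_1)\le112\delta^2\big(\mathbb E_0Y_e+\delta^2\mathbb E_0n_e\big)\le\tfrac18.$$

Let $\mathcal E$ be the event that at least $m_e/4$ offers of $e$ have price at least $2/3+\delta/2$. In the low instance, $\mathcal E$ implies $Y_e\ge m_e\delta^2/16$, so $P_0(\mathcal E)\le1/4$. Pinsker's inequality gives $P_1(\mathcal E)\le1/2$. By (4), with $P_1$-probability at least $1/4$, at least $m_e/4$ offers of $e$ have price below $2/3+\delta/2$. Hence $\mathbb E_1Y_e\ge m_e\delta^2/64$, proving (5).

Average (1) over the instances. By (5), the average regret is at least $c\sum_{E_0}\sqrt{m_e}\ge c\,\Phi\sqrt T/2$. □

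## B Proofs for Regret under Concentrated Arrivals

Set
$$\ell=\lceil\log_2(2NM)\rceil,\qquad\phi=\frac1{8\ell},\qquad\epsilon=\frac\phi{30}.$$
Fix $q\in[(NM)^{-2},1]$, and let $h$ be the number of pairs with $q_e\ge q$. We will prove
$$h\le\max\left\{\frac{4M}\epsilon,\ 64\sqrt{\frac{\ell NM\kappa}{\epsilon^3q}}\right\}.\tag{6}$$
Until the end of the argument, suppose that (6) fails. Since $qh\le\sum_eq_e\le M$, we then also have $h/N\ge qh^2/(NM)\ge4/\epsilon$.

### B.1 Preliminary Lemmas

For a vertex set $U$ in a graph, $\operatorname{vol}U$ is the sum of its degrees and $\partial U$ is the set of edges leaving it.

**Lemma 8.** *The pairs with $q_e\ge q$ contain a nonempty graph $H$ with user degrees at least $h/(4N)$ and item degrees at least $h/(4M)$, in which every vertex set satisfies*
$$|\partial U|\ge\phi\min\{\operatorname{vol}U,\operatorname{vol}U^c\}.$$

*Proof.* Apply two operations for as long as possible. First, if a non-isolated vertex has degree below its threshold, delete its edges. Second, if a set $U$ has at most half the volume of its connected component and $|\partial U|<\phi\operatorname{vol}U$, delete $\partial U$.

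The first operation deletes at most $h/2$ edges in total. For the second, charge $\phi$ to each edge-end in $U$. An edge-end is charged at most $\ell$ times, because its component's volume halves each time. So this operation deletes at most $2h\ell\phi=h/4$ edges. Take any remaining component with an edge. □

Let $\mathcal A,\mathcal B$ be the users and items of $H$, and let $m$ be its number of edges. Degrees and volumes now refer to $H$. Every degree is at least $1/\epsilon$. Define
$$\eta=\frac{\epsilon q}8,\qquad\nu_v=\eta\deg v,\qquad\tau=\frac{\epsilon\eta h^2}{16NM}.$$
For each vertex $v$, any set of at least $\epsilon\deg v$ of its neighbors has $\nu$-mass at least $\tau$. In particular, $\tau\le\eta m$. The failure of (6) gives
$$\epsilon\tau\ge32\ell\kappa.\tag{7}$$

We now add the pool. Let $P(s)$ consist of the nonnegative vectors $(x,a)$, where $x$ is indexed by all pairs and $a$ is supported on $\mathcal A\cup\mathcal B$, such that
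$$a(\mathcal A)=a(\mathcal B),\qquad y_v:=a_v+\sum_{e\ni v}x_e\le s_v\quad\text{for all }v.$$
Here $a_v$ is the amount that $v$ trades through the pool.

**Lemma 9.** *There is a vector $o\in\mathbb R^{\mathcal A\cup\mathcal B}$ and, for every state $s$, a maximizer $(x(s),a(s))$ of $w\cdot x+o\cdot a$ over $P(s)$, such that $\mathbb Ea(s)=\nu$ and*
$$\|a(s)-a(s')\|_1\le2\sum_v\big(y_v(s)-s_v'\big)^+\qquad\text{whenever }s'\le s.\tag{8}$$

*Proof.* Consider the linear program that chooses a point of $P(s)$ for each state in the support and maximizes $\mathbb E[w\cdot x]$ subject to $\mathbb Ea=\nu$. It is feasible: take $x=0$ and
$$a_v(s)=\sum_{e\in H\cap X^*(s),\ e\ni v}\eta/q_e.$$
Let $o$ be a Lagrange multiplier for the expectation constraint. The optimal solutions are exactly the feasible ones that lie, for each $s$, in the face $F(s)$ maximizing $w\cdot x+o\cdot a$.

Among them, minimize $\mathbb E\|(x,a)\|_2^2$. The constraints are polyhedral, so this problem also has a multiplier $o'$ for the expectation constraint. Its solution at $s$ is the unique minimizer of $\|(x,a)\|_2^2+o'\cdot a$ on $F(s)$. Use this description to define $(x(s),a(s))$ for all states, including those outside the support.

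To prove (8), view $(x,a)$ as a circulation on a network with an added root and pool node. Arcs from the root to users, and from items to the root, carry $y_v$. User–item arcs carry $x_e$. Arcs from users to the pool, and from the pool to items, carry $a_v$.

Decompose the circulation at $s$ minus the circulation at $s'$ into weighted simple cycles that agree with the sign of this difference on every arc. Call the root arc of $v$ *blocked* if $y_v(s')=s_v'<y_v(s)$.

Suppose a cycle contains no blocked arc. We can then add a small multiple of it to the solution at $s'$ and subtract that multiple from the solution at $s$, keeping both feasible. The two linear objectives change by opposite amounts, so optimality forces both changes to be zero. Both solutions therefore stay in their faces. The sum of the two quadratic objectives strictly decreases, because the cycle contains an $x$- or $a$-arc and the two flows move toward each other there. This is a contradiction.

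Thus every cycle contains a blocked arc, and the total cycle weight is at most $\sum_v(y_v(s)-s_v')^+$. Each simple cycle uses at most two pool arcs, which proves (8). □

Comparing two states with their coordinatewise minimum shows that $a(\cdot)$ is $2$-Lipschitz in $\ell_1$. Below, $a(U)$ denotes $\sum_{v\in U}a_v(s)$ for a random state $s$.

**Lemma 10.** *For every fixed $U\subseteq\mathcal A\cup\mathcal B$ and integer $j\ge1$,*
$$\Pr\big(|a(U)-\nu(U)|>8j\kappa\big)\le2^{-j}.$$

*Proof.* For $\kappa$-concentrated arrivals, apply the definition to $a(U)/2$.

For independent batches, let $f(s)=\sum_{v\in U}a_v(s)$ and $\Delta_r=|f(s)-f(s-\zeta_r)|$. Since $y_v\le s_v$ and $\zeta_{rv}\le s_v$, (8) gives
$$\Delta_r\le2\sum_v(y_v-s_v+\zeta_{rv})^+\le2\sum_{v:s_v>0}\frac{\zeta_{rv}y_v}{s_v}.$$
Hence $\Delta_r\le2\|\zeta_r\|_1\le2b$. Moreover, the sum of $\Delta_r$ over the batches of either side is at most twice the total flow.

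Choose a side whose expected total is at most $L$, and reveal its batches last. Condition on any initial segment of the batches. The unrevealed batches of the chosen side contribute at most $2L$ to the conditional mean of $\sum_r\Delta_r$. If a batch of the other side is unrevealed, then none of the chosen side has been revealed. The total flow then has conditional mean at most $L$, so the other side also contributes at most $2L$.

The Efron–Stein inequality states that, for independent inputs, $\operatorname{Var}f\le\sum_r\mathbb E(f-f_r)^2$ whenever $f_r$ does not depend on input $r$ (Boucheron et al., 2013, Theorem 3.1). Applied to the unrevealed batches, it bounds the conditional variance of $f$ by $2b\cdot4L=8\kappa^2$.

The Doob martingale of $f$ has increments at most $4b\le4\kappa$. From any stopping time, the $L^2$ maximal inequality bounds by $1/2$ the conditional probability that it subsequently moves by at least $4\kappa$. At the first such time, it has moved by at most $8\kappa$. A total deviation above $8j\kappa$ requires $j$ successive such moves. □

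Call a subgraph $H'\subseteq H$ *admissible* if each vertex $v$ loses at most $\epsilon\deg v$ edges. Say that $H'$ *carries* $a$ if some $z\ge0$ supported on $H'$ has $\sum_{e\ni v}z_e=a_v$ for every $v$.

**Lemma 11.** *For each fixed admissible $H'$, with probability at least $1-(NM)^{-3}$, the vector $a(s)$ is nonzero and $H'$ carries it.*

*Proof.* Write $\Gamma$ for neighborhoods in $H'$. For a nonempty set $F$ on one side of $H$, define
$$Q_F=\Gamma(F),\qquad D_F=\{v\text{ on the side of }F:\ |\Gamma(v)\setminus Q_F|<\epsilon\deg v\}.$$
Consider the event that $|a(\mathcal A)-\eta m|\le\epsilon\tau$ and that, for every such $F$,
$$|a(U)-\nu(U)|\le\epsilon\tau|F|\qquad\text{for }U\in\{Q_F,D_F\}.$$
By (7) and Lemma 10, its failure probability is at most
$$(2NM)^{-4}+2\sum_{r\ge1}(NM)^r(2NM)^{-4r}\le(NM)^{-3}.$$
Assume the event holds. Then $a(\mathcal A)$ lies between $(1-\epsilon)\eta m$ and $(1+\epsilon)\eta m$, so $a\ne0$. We show that every one-sided set $X$ satisfies
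$$a(\Gamma(X))\ge\min\{a(X),\,a(\mathcal A)/2\}.\tag{9}$$

Let $X$ be nonempty. Starting from $F=\emptyset$, repeatedly add a vertex $v\in X$ that has at least $\epsilon\deg v$ neighbors in $H'$ outside $\Gamma(F)$. Each step adds at least $\tau$ to $\nu(\Gamma(F))$. At termination, $F\ne\emptyset$, $X\subseteq D_F$, $Q_F\subseteq\Gamma(X)$ and $\tau|F|\le\nu(Q_F)$.

Put $\alpha=\operatorname{vol}D_F$ and $\beta=\operatorname{vol}Q_F$. Then
$$a(\Gamma(X))\ge(1-\epsilon)\eta\beta,\qquad a(X)\le\eta\alpha+\epsilon\eta\beta.\tag{10}$$
If $\beta>3m/4$, the first inequality gives $a(\Gamma(X))\ge a(\mathcal A)/2$.

Otherwise, both $D_F\cup Q_F$ and its complement have volume at least $\beta/3$. By admissibility and the definition of $D_F$, at most $2\epsilon\alpha$ edges of $H$ join $D_F$ to vertices outside $Q_F$. In particular, $\alpha\le2\beta$. Expansion gives
$$10\epsilon\beta=\phi\beta/3\le|\partial(D_F\cup Q_F)|\le\beta-\alpha+4\epsilon\alpha\le\beta-\alpha+8\epsilon\beta.$$
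Thus $\alpha\le(1-2\epsilon)\beta$, and (10) yields $a(X)\le a(\Gamma(X))$. This proves (9).

Suppose now that some $X\subseteq\mathcal A$ has $a(\Gamma(X))<a(X)$. By (9), the set $Y=\mathcal B\setminus\Gamma(X)$ has $a(Y)\le a(\mathcal A)/2$. Applying (9) to $Y$ gives
$$a(\mathcal B)-a(\Gamma(X))=a(Y)\le a(\Gamma(Y))\le a(\mathcal A)-a(X),$$
a contradiction. So the weighted Hall condition holds. Since $a(\mathcal A)=a(\mathcal B)$, the max-flow min-cut theorem supplies $z$. □

### B.2 Proof of Theorem 3

Let $W(s)=w(X^*(s))$ and $V(s)=\max_{P(s)}(w\cdot x+o\cdot a)$. By integrality of bipartite flows, $W(s)$ is also the best value of a fractional offer. By Assumption 2, the fractional optimum is unique.

For $e=(u,i)\in H$, put $\sigma_e=(o_u+o_i-w_e)^+$. Sending each edge of $H\cap X^*(s)$ with $\sigma_e>0$ through the pool shows that
$$V(s)\ge W(s)+\sigma(H\cap X^*(s)).\tag{11}$$
Conversely, if $z$ carries $a(s)$ on $H$, then $x(s)+z$ is a fractional offer, and
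$$V(s)\le w\cdot(x(s)+z)+\sigma\cdot z\le W(s)+\sigma\cdot z.\tag{12}$$

**The pool has no advantage on any edge of $H$.** Let $r_v$ be the $\lceil\epsilon\deg v\rceil$-th largest value of $\sigma_e$ at $v$. Then
$$\epsilon\deg(v)\,r_v\le\sum_{e\in H:\,e\ni v}\sigma_e.$$
The subgraph $H'=\{(u,i)\in H:\sigma_{ui}\le r_u+r_i\}$ is admissible, since a deleted edge exceeds $r_v$ at both of its endpoints. Whenever $H'$ carries $a(s)$, (11) and (12) give
$$\sigma(H\cap X^*(s))\le\sum_vr_va_v(s).$$
For each $e\in H$, the probability that $H'$ carries $a(s)$ and $e\in X^*(s)$ is at least $q-(NM)^{-3}\ge q/2$. All terms are nonnegative, so taking expectations gives
$$\frac q2\,\sigma(H)\le\eta\sum_v\deg(v)\,r_v\le\frac{2\eta}\epsilon\,\sigma(H)=\frac q4\,\sigma(H).$$
Therefore $\sigma=0$.

**Some state has two best offers.** All degrees are at least $1/\epsilon$, so $H$ and every $H-e$ are admissible. Since $(m+1)(NM)^{-3}<1$, Lemma 11 gives a state in the support where $a(s)\ne0$ and all these graphs carry $a(s)$.

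Take $z$ carrying it on $H$, an edge with $z_e>0$, and $z'$ carrying it on $H-e$. By (11) and (12) with $\sigma=0$, both $x(s)+z$ and $x(s)+z'$ are optimal fractional offers. They differ, which is a contradiction. This proves (6).

**Summation.** Pairs with $q_e<2(NM)^{-2}$ contribute at most $\sqrt2$ to $\Phi$. The others fall into $O(\ell)$ classes $q\le q_e<2q$ with $q\ge(NM)^{-2}$. Using (6) and $qh\le L$, each class contributes at most
$$h\sqrt{2q}\le C\sqrt{\ell ML}+C\ell^2\sqrt{NM\kappa}.$$
Summing proves the theorem. □

## C Constructions

We use two elementary facts. First, if every atom of a discrete random variable $Z$ has probability at most $\rho$, then
$$\sum_z\sqrt{\Pr(Z=z)}\ge\rho^{-1/2}.\tag{13}$$
Second, suppose users have distinct positive scores, as do items, and there are at least as many items as users. If a pair's weight is the product of its scores, the unique best assignment gives the $j$-th best user the $j$-th best item. This is the strict rearrangement inequality. Adding the same positive constant to all weights does not change the optimum.

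### C.1 Proof of Theorem 4

Set
$$w_{ui}=\frac18+\frac{(N+1-u)(M+1-i)}{8NM}.$$
Put $h=\lfloor L/2\rfloor$, $\beta=\min\{b,h\}$ and $g=\lfloor h/\beta\rfloor$. Then $\beta^2g\ge\beta h/2\ge bL/18$.

Among the first $h$ users, form $g$ groups of size $\beta$. In the first group, activate an initial segment whose length is uniform on $\{0,\dots,\beta-1\}$. Make each other group entirely active or entirely inactive, with equal probabilities.

Among the last $N-h$ users, form $h$ consecutive cells of size $n_1=\lfloor(N-h)/h\rfloor\ge N/(4h)$. Among the items, form $2h$ consecutive cells of size $n_2=\lfloor M/(2h)\rfloor\ge M/(4h)$. Exactly one uniformly chosen member of each cell is present. All choices are independent, and all remaining users and items are absent.

These are independent batches of size at most $b$. There are exactly $2h\le L$ available items and at most $2h$ active users. The unique best offer matches them in order. All weights are multiples of $1/(8NM)$, which gives the gap bound.

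Let $Z$ count the active users in the groups. Every atom of $\operatorname{Bin}(g-1,1/2)$ is at most $1/\sqrt g$, so every atom of $Z$ is at most $1/(\beta\sqrt g)$.

User cell $j$ is matched to item cell $j+Z$. Thus each of the $n_1n_2$ pairs between cells $j$ and $j+z$ has $q_e=\Pr(Z=z)/(n_1n_2)$. By (13),
$$\Phi\ge h\sqrt{n_1n_2}\,(\beta^2g)^{1/4}\ge\tfrac19\sqrt{NM}\,(bL)^{1/4}.\qquad\square$$

### C.2 Proof of Theorem 6

Put $r=k+1$ and $g=\lfloor n/(4r)\rfloor\ge1$. Form $g$ blocks, each with $r$ users and $r$ items. Number the items of each block by positions $1,\dots,r$. Call the other $n-gr$ users and items *ordinary*. All items are always available, and all ordinary users are always active.

**Arrivals.** Draw $Y$ uniformly from $\{0,\dots,g\}$. Independently for each block, draw a uniform vector in $\{0,1\}^r$ with an even number of ones. Flip the last bit in the first $Y$ blocks, and use the resulting bits as demands.

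Given $Y$, the blocks are independent and each is uniform on a parity class. As in the classical parity construction, any $k$ of these bits are independent fair coins. This remains true after averaging over $Y$, so the arrivals are $k$-wise independent.

**Weights.** Give the users distinct scores $x_u\in\{1,\dots,n\}$. Give the items distinct scores $y_i\in\{1,\dots,n\}$, with block items in odd positions highest, ordinary items next, and block items in even positions lowest. Set $w_{ui}=1/8+\alpha_{ui}/(16n^5)$, where
$$\alpha_{ui}=\begin{cases}x_uy_i&\text{if }u\text{ is ordinary},\\2n^3x_u(r+1-j)&\text{if }i\text{ has position }j\text{ in the block of }u,\\0&\text{otherwise}.\end{cases}$$
These weights lie in $[1/8,1/4]$ and are multiples of $1/(16n^5)$.

Every optimal offer serves all active users. Ordinary users contribute at most $n^3$ to the total of $\alpha$, whereas block users contribute a multiple of $2n^3$. The optimum therefore first maximizes the block users' contribution. If block $j$ has $J_j$ active users, they take its first $J_j$ positions in score order. Ordinary users then take the best remaining items in score order. The optimum is unique, so the gap is at least $1/(16n^5)$.

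**Dispersion.** The number of odd-position items left for ordinary users is
$$Z=\sum_{j=1}^g\big(\lceil r/2\rceil-\lceil J_j/2\rceil\big)\le gr.$$
Let $Z_y$ be its value when the first $y$ blocks are flipped, so that $Z=Z_Y$. Flipping the last bit of an even block raises $\lceil J_j/2\rceil$ by one if that bit was zero, and otherwise leaves it unchanged. These last bits are independent fair coins.

Hence $Z_0,\dots,Z_g$ is a walk that independently steps down by one or stays still, with equal probabilities. Its expected number of visits to any value is at most two. Since $Y$ is independent and uniform,
$$\Pr(Z=z)\le\frac2{g+1}\le\frac{16k}n.$$

For $gr<j\le n-gr$, the ordinary user of rank $j$ receives the ordinary item of rank $j-Z$. There are at least $n/2$ such users. By (13),
$$\Phi\ge\frac n2\sqrt{\frac n{16k}}=\frac18\sqrt{\frac{n^3}k}.$$
For $T\ge Cn^{18}$, Theorem 2 applies and gives the regret bound. □
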